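\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Fid}{\mathrm{F}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Fidelity Estimation to the Maximally Mixed State\\
Is Governed by a Sharp Frequency Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
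We determine what $n\sim\tau r^2/\log^4r$ copies of an $r$-dimensional state reveal, as $r\to\infty$, about the limiting distribution $\mu$ of its rescaled root eigenvalues. They reveal the cosine transform of $\mu$ up to the frequency $(4/\pi)\tau^{1/4}R^{-1/2}$. Here $R$ is the conformal radius of a planar domain, determined by how the trace is distributed among eigenvalues on the scale $n^{-1/2}$. Two limits that agree in these data are approached by priors that no collective measurement distinguishes. This gives the exact limiting minimax error for every weakly continuous functional of $\mu$. In particular, it gives the leading constant in the copy complexity of root fidelity to the maximally mixed state, for every fixed accuracy $0<\varepsilon<1/2$.

We also find the leading constant for this reference when $r\to\infty$ and $\varepsilon\to0$ at any relative rate. The complexity is asymptotic to $c_4r^2/(\varepsilon\log r)^4$ if $\varepsilon\log r\to\infty$, and to $c_2r^2/(\varepsilon\log r)^2$ if $\varepsilon\log r\to0$. The constants are given by variational formulas, with $0.00234<c_4<0.00254$ and $0.00276<c_2<0.00291$. The lower bounds continue the averaged experiment analytically in one eigenvalue, using a determinantal representation with noncommuting matrices.
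\end{abstract}

\tableofcontents

\section{Introduction}

Which spectra can be told apart with just enough copies to estimate fidelity? Lee and Jo~\cite{LJ} showed that the maximally mixed reference is the hardest of its rank up to logarithmic factors. Combining their lower bound with an algorithm of Bakshi--Singh--Tan~\cite{BST}, they obtained the complexity $\Theta_\varepsilon(r^2/\log^4r)$ for this reference at small fixed accuracy. We find the exact point at which such lower bounds stop. To do so, we classify all pairs of limiting spectra that are indistinguishable at this number of copies.

Write $\Fid(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$. As in~\cite{LJ}, $\mathsf S_\sigma(\varepsilon)$ is the copy complexity of estimating $\Fid(\rho,\sigma)$ for a known $\sigma$, with additive error $\varepsilon$, success probability $2/3$, and arbitrary collective measurements. The minimax error is $\Err_\sigma(n)=\inf\{\varepsilon:\mathsf S_\sigma(\varepsilon)\le n\}$.

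Let $P$ be a known projector of rank $r$, and identify its range with $\C^r$. Throughout, $x=(x_1,\dots,x_r)$ lists the eigenvalues of $P\rho P$ on $\C^r$, so that $\Fid(\rho,P/r)=r^{-1/2}\sum_i\sqrt{x_i}$. Our upper bounds hold in every finite ambient dimension. Our lower bounds use states on $\C^r$.

\subsection{The frequency cutoff}

Consider the critical regime
\begin{equation}\label{eq:critical}
r\to\infty,\qquad \frac{n\log^4r}{r^2}\to\tau\in(0,\infty).
\end{equation}
The \emph{profile} of $\rho$ records its spectrum on two scales:
\begin{equation}\label{eq:profile}
\mu_x=\frac1r\sum_i\delta_{\sqrt{rx_i}},\qquad
\nu_x=\sum_ix_i\,\delta_{\sqrt n\,x_i}.
\end{equation}
We call $\mu_x$ the bulk and $\nu_x$ the background. The fidelity is the mean of the bulk.

Let $\mathcal K$ be the space of pairs $(\mu,\nu)$ of measures on $[0,\infty)$ in which $\mu$ is a probability measure with second moment at most one and $\nu$ has total mass $|\nu|\le1$. It is compact for weak convergence of $\mu$ and vague convergence of $\nu$. Since $\sqrt n=o(r)$, every limit of profiles lies in the closed subset
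\[
\mathcal K_0=\Bigl\{(\mu,\nu)\in\mathcal K:\int y^2\,d\mu\le\nu(\{0\})\Bigr\}.
\]

A measure $\nu$ defines an open set
\begin{equation}\label{eq:domain}
\Omega_\nu=\{z\in\C:s_\nu(z)>1\},\qquad s_\nu(z)=\int\frac{\nu(da)}{|z-a|^2}.
\end{equation}
If $0\in\Omega_\nu$, the component $D_\nu$ containing $0$ is simply connected. Let $\varphi_\nu$ be the conformal map from the unit disk $\D$ onto $D_\nu$ with $\varphi_\nu(0)=0$ and $\varphi_\nu'(0)>0$. The conformal radius is $R(\nu)=\varphi_\nu'(0)$. If $0\notin\Omega_\nu$, put $R(\nu)=0$. Define the cutoff
\begin{equation}\label{eq:cutoff}
\omega_\tau(\nu)=\frac4\pi\,\frac{\tau^{1/4}}{\sqrt{R(\nu)}}\in(0,\infty].
\end{equation}
Write $\widehat\mu(\xi)=\int\cos(\xi y)\,d\mu(y)$. Two points $(\mu_0,\nu_0)$ and $(\mu_1,\nu_1)$ of $\mathcal K_0$ are \emph{equivalent} if
\[
\nu_0=\nu_1\qquad\text{and}\qquad
\widehat\mu_0(\xi)=\widehat\mu_1(\xi)\quad\text{for }0\le\xi<\omega_\tau(\nu_0).
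\]

\begin{theorem}[Frequency cutoff]\label{thm:cutoff}
Assume \eqref{eq:critical}.
\begin{enumerate}
\item[(i)] Let $\mathcal A_0,\mathcal A_1\subset\mathcal K_0$ be closed, with no point of one equivalent to a point of the other. They have neighborhoods in $\mathcal K$ such that an $n$-copy test decides which neighborhood contains the profile of $\rho$, with error probability tending to zero uniformly.
\item[(ii)] Let $\mathsf p_0,\mathsf p_1\in\mathcal K_0$ be distinct and equivalent. There are priors $\Pi_0,\Pi_1$ on states on $\C^r$ such that the profile converges in probability to $\mathsf p_k$ under $\Pi_k$, and
\[
\norm{\E_{\Pi_0}\rho^{\otimes n}-\E_{\Pi_1}\rho^{\otimes n}}_1\to0.
\]
\end{enumerate}
\end{theorem}

For example, suppose that $\mu_0\ne\mu_1$ both have second moment one. This forces $\nu=\delta_0$, so $\Omega_\nu=\D$ and $R(\nu)=1$. Testing between neighborhoods of the two limits is then possible exactly when
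\[
\tau>\Bigl(\frac{\pi\xi_*}4\Bigr)^4,\qquad
\xi_*=\inf\{\xi\ge0:\widehat\mu_0(\xi)\ne\widehat\mu_1(\xi)\}.
\]
Part (ii) constructs spectra approaching the two limits. It does not assert that all spectra approaching them are indistinguishable.

\subsection{Exact constants}

\begin{theorem}[Fixed accuracy]\label{thm:fixed}
Let $T$ be a weakly continuous real function on the probability measures on $[0,\infty)$ with second moment at most one. Under \eqref{eq:critical}, the minimax error for estimating $T(\mu_x)$ converges to
\begin{equation}\label{eq:modulus}
\mathcal E_T(\tau)=\tfrac12\max\bigl\{T(\mu_1)-T(\mu_0):(\mu_0,\nu),(\mu_1,\nu)\in\mathcal K_0\text{ are equivalent}\bigr\}.
\end{equation}
For $T(\mu)=\int y\,d\mu$, this function, denoted $\mathcal E$, is a decreasing homeomorphism from $(0,\infty)$ onto $(0,1/2)$. Hence, for every fixed $0<\varepsilon<1/2$,
\[
\mathsf S_{P/r}(\varepsilon)=\bigl(\mathcal E^{-1}(\varepsilon)+o(1)\bigr)\frac{r^2}{\log^4r}\qquad(r\to\infty).
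\]
\end{theorem}

For states on $\C^r$, other admissible functionals include the trace distance $\int(1-y^2)_+\,d\mu_x$ to $I_r/r$ and the power sums $r^{\alpha-1}\tr\rho^\alpha$ with $0<\alpha<1$. Corollary~\ref{cor:noise} treats low-rank targets mixed with white noise.

When the error tends to zero, the optimization over the bulk produces Bernstein's constant
\begin{equation}\label{eq:bernstein}
\beta=\inf_B\,\sup_{y\in\R}\bigl|B(y)-|y|\bigr|=0.280169\ldots,
\end{equation}
where $B$ ranges over entire functions of exponential type at most one~\cite{Lub,VC}. Put $d(\nu)=\int a^{-1}\nu(da)$. With suprema over finitely supported measures on $(0,\infty)$, define
\[
\Lambda(\kappa)=\sup_{|\nu|\le\kappa}(1-d(\nu))\sqrt{R(\nu)},\qquad
R_{\rm m}=\sup_{|\nu|\le1}R(\nu),\qquad
R_{\rm d}=\sup_{d(\nu)\le1}R(\nu).
\]

\begin{theorem}[Vanishing error]\label{thm:vanishing}
If $r\to\infty$ and $n\log^4r/r^2\to\infty$, then
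\[
\Err_{P/r}(n)=(1+o(1))\,\frac{\pi\beta}4\,\Lambda\Bigl(\frac n{r^2}\Bigr)\frac r{\sqrt n\log r}.
\]
\end{theorem}

\begin{corollary}[The two limiting constants]\label{cor:constants}
Let $r\to\infty$ and $\varepsilon\to0$. Then
\[
\mathsf S_{P/r}(\varepsilon)\sim
\begin{cases}
c_4\,r^2/(\varepsilon\log r)^4,&\varepsilon\log r\to\infty,\\
c_2\,r^2/(\varepsilon\log r)^2,&\varepsilon\log r\to0,
\end{cases}
\]
where $c_4=(\pi\beta/4)^4R_{\rm m}^2$ and $c_2=\frac4{27}(\pi\beta/4)^2R_{\rm d}$. Moreover,
\begin{equation}\label{eq:numerics}
1<R_{\rm m}\le\frac{2\sqrt2}e,\qquad \frac2{3\sqrt3}\le R_{\rm d}\le\frac4{\pi^2},
\end{equation}
so $0.00234<c_4<0.00254$ and $0.00276<c_2<0.00291$.
\end{corollary}

In the hard instances for Theorem~\ref{thm:vanishing}, a fraction $d(\nu)$ of the eigenvalues is the same under both hypotheses and serves only to hide the others. When $\varepsilon\log r\to0$, the optimal fraction tends to one third. The lower bounds also apply to the worst-case complexity under the two rank promises of~\cite{LJ}, with $r$ equal to the smaller rank. We do not claim that the constants are optimal for that worst case over references.

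\subsection{Methods and related work}

\paragraph{Known rates.}
Nearly quadratic lower bounds were found independently by Lee--Jo~\cite{LJ}, Wang~\cite{Wang}, and Fanizza--O'Donnell--Wadhwa~\cite{FOW}. Wang's bound for fidelity is $\Omega(r^2\min\{(\varepsilon\log r)^{-4},(\varepsilon\log r)^{-2}\})$. Bakshi--Singh--Tan attain this order for spectrum estimation~\cite{BST}, improving on Pelecanos--Spilecki--Tang--Wright~\cite{PSTW}. Chen--Gao--Wang attain it for trace distance~\cite{CGWtrace} and also find the optimal order for entropy~\cite{CGWent}. These are worst-case results with unspecified constant factors.

\paragraph{Upper bounds.}
We use the unbiased polynomial estimators of~\cite{PSTW,BST,CGWent} and their reduction of the variance to matrix derivatives, which rests on work of Gu\c t\u a--Butucea~\cite{GB}. A bound on sums of cycles is taken from~\cite{CGWent,CGWtrace}. We write the derivatives as contour integrals. The variance series then converges geometrically on contours outside $\Omega_\nu$, and a conformal map supplies the best test functions. For $n>r^2$ we first control the large eigenvalues by tomography, as in~\cite{PSTW,BST}. We shrink them instead of projecting them out, using the rescaled covariant measurement of~\cite{LJ}.

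\paragraph{Lower bounds.}
The long-cycle estimate of Lee and Jo requires the parameters of their Schur measure, multiplied by $\sqrt n$, to lie in the unit disk. That disk is $\Omega_{\delta_0}$. Our main step shows that, for a finitely supported background $\nu$, the Poissonized and averaged experiment stays bounded in trace norm when one eigenvalue moves to any complex point of $\Omega_\nu$. We then change the eigenvalues one at a time, a strategy related to Wang's moment encoding~\cite{Wang}. Second-moment comparison of Schur--Weyl distributions goes back to O'Donnell--Wright~\cite{OW}, who compare with the maximally mixed state. For a general background we realize the change of one eigenvalue by a non-normal perturbation of bounded rank. Its construction uses the standard backward-shift realization of noncommutative rational functions; see Jury--Martin--Shamovich~\cite{JMS}.

\paragraph{Classical estimation and free probability.}
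Lepski--Nemirovski--Spokoiny used the duality between approximation and moment matching to estimate nonsmooth functionals~\cite{LNS}. Cai--Low obtained a sharp minimax constant involving $\beta$ for bounded Gaussian means~\cite{CL}. Polyanskiy--Suresh--Wu used bounded analytic functions in minimax bounds~\cite{PSW}. The set $\Omega_\nu$ comes from Biane's description of free convolution with a semicircle law~\cite{Biane}; we prove the properties of it that we need.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the scaling and collects analytic facts. Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:lower} derives the lower bounds and the consequences from Proposition~\ref{prop:continuation}, which is proved in Section~\ref{sec:construction}. The appendices treat band-limited approximation and the bounds \eqref{eq:numerics}.

\section{Preliminaries}\label{sec:prelim}

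Logarithms are to base $e$. We always assume that $r\to\infty$ and that $n\log^4r/r^2$ is bounded away from zero. Constants may depend on objects fixed before this limit, but never on $r$, $n$, or the unknown state.

We use the two-prior method in its asymptotic form. Suppose that two priors have $n$-copy averages at trace distance $o(1)$, and that with probability $1-o(1)$ they place a functional in two intervals more than $2\varepsilon$ apart. Thresholding shows that an estimator with error $\varepsilon$ has worst-case success probability at most $1/2+o(1)$.

\subsection{Scaling and the domain}

To treat all values of $n$ together, put
\begin{equation}\label{eq:scaling}
M=\min\{\sqrt n,r\},\qquad a_i=\frac{nx_i}M,\qquad \nu_x=\frac1M\sum_ia_i\,\delta_{a_i}.
\end{equation}
This agrees with \eqref{eq:profile} when $n\le r^2$, and in that case $\max_ia_i\le r$. In general,
\begin{equation}\label{eq:budgets}
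|\nu_x|\le n/M^2,\qquad d(\nu_x)\le r/M,
\end{equation}
and one of the two right-hand sides equals one.

Let $\mathcal N_c$ consist of the measures on $[0,\infty)$ with $\int(1+a)^{-1}d\nu\le c$. It is compact and metrizable in the vague topology, and $\nu_x\in\mathcal N_1$. Integration of a continuous function that is $o(1/a)$ at infinity is continuous on $\mathcal N_c$. Thus $s_\nu(z)$ is jointly continuous for $z\notin[0,\infty)$. The functions $|\nu|$ and $d(\nu)$ are lower semicontinuous.

For $a\ge0$ and $v=|\Im w|>0$,
\begin{equation}\label{eq:parabola}
|w^2-a|^2=(|w|^2-a)^2+4av^2\ge\max\{4av^2,v^4\}.
\end{equation}
The bound $v^4$ follows by factoring $w^2-a$. For $\nu\in\mathcal N_2$ we therefore have
\begin{equation}\label{eq:strip}
s_\nu(w^2)\le2\Bigl(\frac1{4v^2}+\frac1{v^4}\Bigr)<\frac45\qquad\text{when }v\ge\frac75.
\end{equation}

\begin{lemma}[Geometry of the domain]\label{lem:geometry}
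For $\nu\in\mathcal N_2$, one has $\Omega_\nu=\{z:|\Im z|<v_\nu(\Re z)\}$, where $v_\nu(u)\ge0$ is jointly continuous in $(\nu,u)$. If $0\in\Omega_\nu$, then $D_\nu$ is a Jordan domain in the Riemann sphere, and all other components lie to its right. The function $R$ is continuous on $\mathcal N_2$.
\end{lemma}

\begin{proof}
Set $v_\nu(u)=\inf\{y>0:s_\nu(u+iy)\le1\}$, which is finite by \eqref{eq:strip}. Unless $\nu=0$, the function $s_\nu(u+iy)$ is strictly decreasing in $y>0$ and tends to $s_\nu(u)$ as $y\downarrow0$. This gives the description of $\Omega_\nu$. Joint continuity of $s_\nu$ then gives that of $v_\nu$.

Each component lies between the graphs of $\pm v_\nu$ over a maximal interval on which $v_\nu>0$. The function $v_\nu$ is nondecreasing on $(-\infty,0]$ and vanishes on $(-\infty,-2]$. This proves the claims about $D_\nu$.

Let $\nu_k\to\nu$. If $v_\nu(0)>0$, locally uniform convergence of $v_{\nu_k}$ gives kernel convergence of $D_{\nu_k}$ to $D_\nu$. Carath\'eodory's kernel theorem~\cite{Pom} then gives $R(\nu_k)\to R(\nu)$. If $v_\nu(0)=0$, Koebe's theorem gives $R(\nu_k)\le4v_{\nu_k}(0)\to0$.
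\end{proof}

By symmetry, $\varphi_\nu$ is real and increasing on $(-1,1)$. We also use a scaling relation. If $\nu^{(c)}$ is $c^2$ times the image of $\nu$ under $a\mapsto ca$, then $\Omega_{\nu^{(c)}}=c\,\Omega_\nu$, and
\begin{equation}\label{eq:dilation}
R(\nu^{(c)})=cR(\nu),\qquad|\nu^{(c)}|=c^2|\nu|,\qquad d(\nu^{(c)})=c\,d(\nu).
\end{equation}

\subsection{The variational problem for vanishing error}\label{sec:variational}

It suffices to prove Theorem~\ref{thm:vanishing} along subsequences on which $M^2/n\to\alpha_1$ and $M/r\to\alpha_2$. Here $\max\{\alpha_1,\alpha_2\}=1$. With the convention $0\cdot\infty=0$, put
\[
\mathcal F=\{\nu\in\mathcal N_1:\alpha_1|\nu|\le1,\ \alpha_2d(\nu)\le1\},\qquad
V(\nu)=(1-\alpha_2d(\nu))\sqrt{R(\nu)},\qquad V_*=\sup_{\mathcal F}V.
\]
The set $\mathcal F$ is compact, and $V_*>0$, as $\nu=\frac18\delta_{1/4}$ shows. By lower semicontinuity, measures satisfying \eqref{eq:budgets} approach $\mathcal F$ uniformly.

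Call $\nu$ \emph{strictly feasible} if it is finitely supported on $(0,\infty)$, $\alpha_1|\nu|<1$, and $\alpha_2d(\nu)<1$. Every $\nu\in\mathcal F$ is a limit of strictly feasible measures along which $\alpha_2d$ converges to $\alpha_2d(\nu)$. To see this, truncate, discretize, and multiply by a constant just below one. An atom at zero can occur only if $\alpha_2=0$, and can then be moved slightly. Hence $V_*$ is also the supremum over strictly feasible measures.

By \eqref{eq:dilation} with $c=M/r$,
\[
\sqrt{r/M}\,\Lambda(n/r^2)=\sup_{|\nu|\le n/M^2}\Bigl(1-\frac Mrd(\nu)\Bigr)\sqrt{R(\nu)}\longrightarrow V_*.
\]
Strictly feasible measures give the lower limit. Compactness and semicontinuity give the upper limit. Thus Theorem~\ref{thm:vanishing} amounts to
\begin{equation}\label{eq:goal}
\frac{\Err_{P/r}(n)}{\varepsilon_0}\to\frac{\pi\beta}4V_*,\qquad
\text{where}\quad\varepsilon_0=\frac{\sqrt{rM/n}}{\log r},\quad
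\Fid(\rho,P/r)=\varepsilon_0\frac{\log r}r\sum_i\sqrt{a_i}.
\end{equation}
The hypothesis of that theorem implies $\varepsilon_0\to0$.

\subsection{Band-limited approximation}

The following forms of classical facts are proved in Appendix~\ref{app:approx}. Call $B$ a \emph{test function} if it is even, entire, real on $\R$, and satisfies $|B(\zeta)|\le C(1+|\zeta|)e^{|\Im\zeta|}$.

\begin{lemma}[Bernstein's constant]\label{lem:bernstein}
Let $\eta>0$.
\begin{enumerate}
\item[(i)] Some test function satisfies $\bigl|B(y)-|y|\bigr|\le\min\{\beta+\eta,Cy^{-4}\}$ on $\R$.
\item[(ii)] There are probability measures $\mu_0,\mu_1$ on $[0,\infty)$ with finite second moments such that $\widehat\mu_0=\widehat\mu_1$ on $[0,1]$ and $\int y\,d(\mu_1-\mu_0)\ge2(\beta-\eta)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Functions on a strip]\label{lem:strip}
Let $\mu_0,\mu_1$ be probability measures on $[0,\infty)$ with $\widehat\mu_0=\widehat\mu_1$ on $[0,\omega]$, and let $0<\omega'<\omega$. Suppose that $L\ge1$ and that $F$ is even, holomorphic near the strip $|\Im y|\le L$, and bounded by one on it. Then
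\[
\Bigl|\int F\,d(\mu_1-\mu_0)\Bigr|\le C_{\omega,\omega'}\,e^{-\omega'L}.
\]
\end{lemma}

\section{Upper bounds from a contour formula for the variance}\label{sec:upper}

We first bound the variance of a polynomial statistic by the size of the polynomial near $\Omega_\nu$. We then choose polynomials that oscillate near zero as fast as this bound permits.

\subsection{Polynomial statistics}

Measure $\{P,I-P\}$ on each copy and apply weak Schur sampling to the retained copies. For every real polynomial $f$ of degree at most $K<n$, a function $Y_f$ of the outcome has mean $\sum_if(a_i)$~\cite{PSTW,BST}. All these statistics come from the same measurement.

Put $X=P\rho P$. Let $\mathsf D_k$ be the permutation-invariant operator on $(\C^r)^{\otimes k}$ determined by
\[
\tr(\mathsf D_kH^{\otimes k})=\frac{d^k}{dt^k}\Big|_{t=0}\tr f\Bigl(\frac nM(X+tH)\Bigr).
\]
We use the following bound from~\cite[Eq.~(14)]{BST}, where $(n)_k$ is the falling factorial:
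\begin{equation}\label{eq:hoeffding}
\operatorname{Var}Y_f\le\sum_{k=1}^K\frac{\tr(X^{\otimes k}\mathsf D_k^2)}{k!\,(n)_k}.
\end{equation}

\begin{lemma}[Contour bound]\label{lem:variance}
Let $\Gamma$ be a cycle that winds the same positive number of times around every $a_i$. Suppose that $\theta<1$ and
\[
s_{\nu_x}(z)+\frac KM\max_i\frac{a_i}{|z-a_i|^2}\le\theta\Bigl(1-\frac Kn\Bigr)\qquad(z\in\Gamma).
\]
Then $\operatorname{Var}Y_f\le I^2\log\frac1{1-\theta}$, where $I=\frac1{2\pi}\int_\Gamma|f'(z)|\,|dz|$.
\end{lemma}

\begin{proof}
Put $A=nX/M$ and $G_z=(z-A)^{-1}$, and let $C_k$ be the sum of the $(k-1)!$ permutation operators given by $k$-cycles. Let $N$ be the winding number. The resolvent expansion and an integration by parts give
\[
\mathsf D_k=\Bigl(\frac nM\Bigr)^k\frac1{2\pi iN}\int_\Gamma f'(z)\,G_z^{\otimes k}C_k\,dz.
\]
Set $W=AG_z^*G_z/M$. Then $\tr W=s_{\nu_x}(z)$ and $XG_z^*G_z=(M^2/n)W$. Each permutation occurs at most $(k-1)!$ times in $C_k^2$, and $\tr W^l\le\norm W^{l-1}\tr W$. Summing over permutations, as in~\cite[Lemma~4.2]{CGWtrace}, gives
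\[
\tr(W^{\otimes k}C_k^2)\le(k-1)!\prod_{j=0}^{k-1}(\tr W+j\norm W)\le(k-1)!\,\theta^k(1-K/n)^k.
\]
Apply the triangle inequality for the seminorm $Z\mapsto\tr(X^{\otimes k}Z^*Z)^{1/2}$ to the contour integral. It yields $\tr(X^{\otimes k}\mathsf D_k^2)\le I^2(k-1)!\,\theta^k(n-K)^k$. The $k$th term of \eqref{eq:hoeffding} is therefore at most $I^2\theta^k/k$.
\end{proof}

We choose contours in the variable $w=\sqrt z$. A \emph{region} is a closed polygonal set $\mathcal W$ that contains a strip $|\Im w|\le\delta$ with $\delta>0$, lies in the strip $|\Im w|\le3/2$, and coincides with the latter outside a bounded set. Write $\mathcal W_r=\mathcal W\cap\{|\Re w|\le2\sqrt r\}$.

\begin{lemma}[Analytic statistics]\label{lem:analytic}
Fix a region $\mathcal W$ and $0<\theta<1$. Let $h_r$ be even, real on $\R$, and holomorphic on $|\Im w|\le5/2$, with $|h_r(w)|\le r^{O(1)}(1+|w|)$ there. There are polynomials $f_r$ such that
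\[
\E\Bigl|Y_{f_r}-\sum_ih_r(\sqrt{a_i})\Bigr|=O\Bigl(1+\int_{\partial\mathcal W_r}|h_r'(w)|\,|dw|\Bigr),
\]
uniformly over spectra with $\max_ia_i\le r$ and $s_{\nu_x}(w^2)\le\theta$ on $\partial\mathcal W$.
\end{lemma}

\begin{proof}
Let $K=\lceil r^{2/3}\rceil$. Truncate the Chebyshev series of $h_r$ on $[-4\sqrt r,4\sqrt r]$ at degree $2K$, and write the result as $f_r(w^2)$. The function $h_r$ is bounded by $r^{O(1)}$ inside the ellipse with foci $\pm4\sqrt r$ and semiminor axis $5/2$. Inside the confocal ellipse with semiminor axis $2$, the truncation error is therefore at most $r^{O(1)}e^{-cK/\sqrt r}$. This smaller ellipse contains the $1/10$-neighborhood of $\mathcal W_r$. The errors in the function and in its derivative are thus negligible on $\mathcal W_r$.

The image of $\partial\mathcal W_r$ under $w\mapsto w^2$ winds twice around each $a_i$. On $\partial\mathcal W$, \eqref{eq:parabola} gives $a_i/|w^2-a_i|^2\le1/(4\delta^2)$. On the two remaining sides, $|w^2-a_i|\ge3r$ and $|\nu_x|\le1+r$, so this ratio and $s_{\nu_x}(w^2)$ are both $O(1/r)$. Since $K=o(M)$, Lemma~\ref{lem:variance} applies with $(1+\theta)/2$ in place of $\theta$.
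\end{proof}

\begin{corollary}[Estimating the background]\label{cor:background}
The measurement outcome determines $\nu_x$ to any fixed precision in $\mathcal N_1$ with probability $1-o(1)$, uniformly over spectra with $\max_ia_i\le r$.
\end{corollary}

\begin{proof}
Take $\mathcal W=\{|\Im w|\le3/2\}$ and $h_r(w)=w^2/(w^2+9)^k$ with $k\ge2$. By \eqref{eq:strip} and Lemma~\ref{lem:analytic}, we can estimate $\int(a+9)^{-k}d\nu_x$ with expected error $O(1/M)$. These continuous functions separate the points of $\mathcal N_1$. By compactness, finitely many suffice for any fixed precision.
\end{proof}

\subsection{Conformal test functions}

\begin{proposition}[Oscillation below the cutoff]\label{prop:test}
Let $\nu\in\mathcal N_1$, and let $c>0$ satisfy $(\pi c/4)^2R(\nu)<1$. There are a neighborhood $\mathcal U$ of $\nu$, a number $\eta>0$, and a continuous function $\psi$ on $[0,\infty)$ with
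\[
\psi(0)=c,\qquad \psi(a)\asymp(1+a)^{-1/2},
\]
that have the following property. For each test function $B$ and each $j\in\{0,1\}$, a polynomial statistic estimates
\[
\sum_i\psi(a_i)^{-j}B\bigl(\psi(a_i)\sqrt{a_i}\,\log r\bigr)
\]
with expected error $O(r^{1-\eta})$, uniformly over spectra with $\nu_x\in\mathcal U$ and $\max_ia_i\le r$.
\end{proposition}

\begin{proof}
Choose $0<\epsilon\le1$ so that $\nu^+=\nu+\epsilon\delta_0$ still satisfies $t:=(\pi c/4)^2R(\nu^+)<1$. Let $E=\overline{\Omega_{\nu^+}}\cup[0,\infty]$, a compact subset of the sphere. By Lemma~\ref{lem:geometry}, its interior is $\Omega_{\nu^+}$, and its complement is connected and contains $-9$. Put $u(z)=z/(z+9)$.

\paragraph{The phase.}
The function
\begin{equation}\label{eq:chi}
\chi(\zeta)=\Bigl(\frac4\pi\operatorname{artanh}\sqrt\zeta\Bigr)^2
\end{equation}
maps $\D$ conformally onto $\{|\Im\sqrt z|<1\}$, with $\chi(0)=0$ and $\chi'(0)=16/\pi^2$. The map $\varphi_{\nu^+}^{-1}$ extends continuously to the closure of the Jordan domain $D_{\nu^+}$. Define $Q=\chi(t\varphi_{\nu^+}^{-1})$ on this closure and $Q=\chi(t)$ on the rest of $E$. The two parts meet only at the right endpoint of $D_{\nu^+}$, where $\varphi_{\nu^+}^{-1}=1$. Thus $Q$ is continuous on $E$ and holomorphic in its interior. It satisfies $Q'(0)=c^2$ and $\max_E|\Im\sqrt Q|<1$.

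The function $Q/u$ has no zeros on $E$. It has a continuous logarithm, real on the real axis, on each of the two parts and hence on $E$. Apply Mergelyan's theorem on $u(E)$ to approximate $\frac12\log(Q/u)$ by a polynomial $p(u)$. By symmetry we may take $p$ real, and a small shift gives $p(0)=\log3c$.

Put $q(u)=ue^{2p(u)}$. If the approximation is close enough, there is $0<\eta\le1/4$ such that $|\Im\sqrt q|\le1-2\eta$ on a bounded neighborhood $O$ of $u(E)$. Since $q(1)>0$, we also have $|\Im\sqrt q|\le1/5$ near $u(\infty)=1$. Set
\[
\psi(a)=e^{p(u(a))}/\sqrt{a+9},\qquad g_r(u)=e^{-jp(u)}B\bigl(\sqrt{q(u)}\,\log r\bigr).
\]
The function $g_r$ is entire because $B$ is even. The sum to be estimated is $\sum_ih_r(\sqrt{a_i})$, where $h_r(w)=(w^2+9)^{j/2}g_r(u(w^2))$. This function satisfies the hypotheses of Lemma~\ref{lem:analytic}.

\paragraph{The contour.}
Let $\mathcal W$ consist of the set $\{|\Im w|\le3/2,\ |\Re w|\ge A\}$ and of all closed squares of a fine grid that meet $\{w:w^2\in E\}$. It is a region by \eqref{eq:strip}. Choose $A$ large and then the grid fine. We may then assume that $u(w^2)$ maps a fixed neighborhood of $\mathcal W$ into $O$. By Cauchy's estimate near $u=1$, we may also assume that $g_r$ and $g_r'$ are $O(r^{1/4})$ at $u(w^2)$ whenever $w\in\mathcal W$ and $|\Re w|\ge A$.

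For $w\in\partial\mathcal W$ we have $w^2\notin E$, so $s_\nu(w^2)<s_{\nu^+}(w^2)\le1$. On the part with $|\Re w|\le A$, compactness gives $s_{\nu'}(w^2)\le\theta<1$ for all $\nu'$ in a neighborhood $\mathcal U$ of $\nu$. On the remaining part, \eqref{eq:strip} applies.

On the first part of $\partial\mathcal W_r$, Cauchy's estimate gives $h_r'=O(r^{1-2\eta}\log r)$. The second part has length $O(\sqrt r)$. There $\frac d{dw}u(w^2)=O(|w|^{-3})$, so $h_r'=O(r^{1/4})$. Lemma~\ref{lem:analytic} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}(i)]
First consider two inequivalent points. If their backgrounds differ, Corollary~\ref{cor:background} separates neighborhoods of them. Otherwise let $\nu$ be the common background, and choose $0<\xi<\omega_\tau(\nu)$ with $\widehat\mu_0(\xi)\ne\widehat\mu_1(\xi)$.

Apply Proposition~\ref{prop:test} with $c=\xi\tau^{-1/4}$, $B=\cos$, and $j=0$. At $a=\sqrt n\,y^2/r$, the phase $\psi(a)\sqrt a\log r$ converges to $\xi y$, locally uniformly in $y$. The measures $\mu_x$ have second moment at most one, so
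\[
\frac1r\sum_i\cos\bigl(\psi(a_i)\sqrt{a_i}\log r\bigr)=\widehat\mu_x(\xi)+o(1)
\]
uniformly. Thresholding the statistic separates neighborhoods of the two points.

For a point of $\mathcal A_0$, finitely many of the resulting neighborhoods cover $\mathcal A_1$. The conjunction of the corresponding tests separates a neighborhood of that point from a neighborhood of $\mathcal A_1$. Now cover $\mathcal A_0$ by finitely many such neighborhoods and take the disjunction. All these tests use the same measurement outcome.
\end{proof}

\subsection{Shrinking the large eigenvalues}

\begin{lemma}[Filtering]\label{lem:filter}
Suppose $n>r^2$. Using $o(n)$ copies, one can find a positive contraction $K$ on $\C^r$ and a number $Z$ such that, with probability $1-o(1)$ uniformly in $\rho$,
\[
\norm{KXK}\le\frac{4r\log^6r}n,\qquad
\tr\sqrt X=\tr\sqrt{KXK}+Z+o(\varepsilon_0\sqrt r).
\]
\end{lemma}

\begin{proof}
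Let $n_1=\lceil n/\log r\rceil$ and $D=(r+1)^2$. Convert $n_1$ copies into copies of the state $X\oplus(1-\tr X)$ on $\C^{r+1}$. Apply random purification~\cite{TWZ,LT} and the rescaled covariant measurement. By~\cite[proof of Lemma~3.1]{LJ}, the output is a matrix $t_1A'+t_2V$, where $A'$ is a purification and $V$ is a uniform unit vector orthogonal to $A'$, independent of $(t_1,t_2)$. The coefficients satisfy $\E(t_1-1)^2\le1/n_1$ and $\E t_2^2\le(D-1)/n_1$. Representing $V$ as a normalized projection of a Ginibre matrix gives $\E\norm V^2=O(r/D)$ in operator norm.

Delete the last row. We obtain a known matrix $\widehat A$ and an unknown matrix $A$ with $AA^*=X$ and $\E\norm{\widehat A-A}^2=O(r/n_1)$. Put
\[
\delta=\sqrt{r/n}\,\log^{3/4}r,\qquad h=\sqrt{r/n}\,\log^3r.
\]
Then $\norm{\widehat A-A}\le\delta\le h/2$ with probability $1-o(1)$. Assume this event.

Work in a left singular basis of $\widehat A$, with singular values $\widehat s_i$. For $g\ge h$, let $K_g=\diag(\min\{1,g/\widehat s_i\})$ and $H_g=\sqrt{K_gXK_g}$. Then $\norm{H_g}\le g+\delta$, and $H_g^2$ is within $3g\delta$ of the diagonal matrix $K_g\widehat A\widehat A^*K_g$ in operator norm.

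Suppose $\widehat s_i>g$. The number $\ell_i=\norm{H_ge_i}=g\sqrt{X_{ii}}/\widehat s_i$ is at least $g/2$. The vector $(H_g^2-\ell_i^2)e_i$ is the off-diagonal part of a column of $H_g^2$, so it has norm at most $3g\delta$. Consequently,
\[
2\ell_i\bigl(\ell_i-(H_g)_{ii}\bigr)=\norm{(H_g-\ell_i)e_i}^2\le(3g\delta/\ell_i)^2\le36\delta^2.
\]
The matrices $K_gA$ have constant rank. Thus $\tr H_g=\norm{K_gA}_1$ is piecewise smooth in $g$, with
\[
\frac d{dg}\tr H_g=\frac1g\sum_{\widehat s_i>g}(H_g)_{ii}
=\sum_{\widehat s_i>g}\frac{\sqrt{X_{ii}}}{\widehat s_i}+O\Bigl(\frac{r\delta^2}{g^2}\Bigr).
\]
Take $K=K_h$ and integrate from $h$ to infinity:
\[
\tr\sqrt X=\tr\sqrt{KXK}+\sum_i(1-K_{ii})\sqrt{X_{ii}}+O(r\delta^2/h).
\]
Measure another $n_1$ copies in this basis. The square root of each empirical frequency has expected error at most $n_1^{-1/2}$. This estimates the sum by a number $Z$ with expected error at most $r/\sqrt{n_1}$. Both this error and $r\delta^2/h$ are $o(\varepsilon_0\sqrt r)$, because $\varepsilon_0\sqrt r=r\sqrt{r/n}/\log r$.
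\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:vanishing}]
We may assume
\begin{equation}\label{eq:bounded}
\max_ia_i\le r,\qquad\sum_i\sqrt{a_i}\le2r\log^3r.
\end{equation}
This is automatic for $n\le r^2$. For $n>r^2$, use Lemma~\ref{lem:filter} and apply the filter $K$ to each copy, sending failures outside $\C^r$. This replaces $X$ by $KXK$. Spending $o(n)$ copies affects neither $V_*$ nor the asymptotics of $\varepsilon_0$.

Fix $0<\eta<1$ and $\nu\in\mathcal F$. Apply Proposition~\ref{prop:test} with $1/c=\frac\pi4\sqrt{R(\nu)}+\eta$, with $j=1$, and with $B$ from Lemma~\ref{lem:bernstein}(i). For sufficiently small fixed $\delta>0$,
\[
\left|\frac{B(\psi(a)\sqrt a\log r)}{\psi(a)}-\sqrt a\log r\right|\le
\begin{cases}(\beta+2\eta)/c,&a\le\delta,\\ C_\delta\sqrt a/\log^4r,&a>\delta.\end{cases}
\]
By \eqref{eq:bounded}, the second case contributes $o(r)$ in total. The fraction of indices in the first case is
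\[
1-\frac Mr\int_{(\delta,\infty)}\frac{d\nu_x}a\le1-\alpha_2d(\nu)+\eta.
\]
The inequality holds by lower semicontinuity, for small $\delta$, for $\nu_x$ near $\nu$, and for large $r$. Multiply the statistic by $\varepsilon_0/r$. By \eqref{eq:goal}, this estimates the fidelity within $\varepsilon_0(\frac{\pi\beta}4V(\nu)+C\eta)$ with probability $1-o(1)$, uniformly on a neighborhood of $\nu$. The constant $C$ is absolute because $R$ is bounded on $\mathcal N_1$.

Finitely many of these neighborhoods cover $\mathcal F$. For some fixed radius and all large $r$, the ball of that radius about any possible $\nu_x$ lies in one of them. Corollary~\ref{cor:background} therefore selects a valid estimator from the same outcome, with probability $1-o(1)$. Let $\eta\downarrow0$.
\end{proof}

\section{Lower bounds and consequences}\label{sec:lower}

For any complex $r\times r$ matrix $Y$, define trace-class operators on $\bigoplus_{k\ge0}(\C^r)^{\otimes k}$ by
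\[
\mathcal P(Y)=e^{-\tr Y}\bigoplus_{k\ge0}\frac{Y^{\otimes k}}{k!},\qquad
\mathcal G(Y)=\E_U\,\mathcal P(UYU^*),
\]
where $U$ is Haar distributed. Both are entire in $Y$. If $Y\succeq0$ is nonzero, then $\mathcal P(Y)$ is a $\operatorname{Poisson}(\tr Y)$ number of copies of $Y/\tr Y$. On the Schur--Weyl block of a partition $\lambda\vdash k$, the operator $\mathcal G(Y)$ is the scalar $e^{-\tr Y}s_\lambda(Y)/(k!\,s_\lambda(1^r))$, where $s_\lambda$ is the Schur polynomial. Hence $\mathcal G(Y)$ depends only on the eigenvalues of $Y$, even when $Y$ is not normal. For a vector $a$, write $\mathcal G_M(a)=\mathcal G(M\diag a)$.

The lower bounds rest on the following statement, proved in Section~\ref{sec:construction}.

\begin{proposition}[Continuation in one eigenvalue]\label{prop:continuation}
Let $\nu=\sum_{j=1}^Jq_j\delta_{b_j}$, where $q_j>0$ and the points $b_j\ge0$ need not be distinct. Let $M_r\to\infty$ and $t_r\to t\in\Omega_\nu$. Suppose that $a^{(r)}\in[0,\infty)^{r-1}$ contains $J$ disjoint groups of entries, the $j$th consisting of $N_{j,r}$ entries equal to $b_{j,r}>0$, where
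\[
b_{j,r}\to b_j,\qquad N_{j,r}b_{j,r}/M_r\to q_j.
\]
Then $\norm{\mathcal G_{M_r}(a^{(r)},t_r)}_1=O(1)$. The same holds along any subsequence of dimensions.
\end{proposition}

\subsection{Priors from a conformal map}

Fix a measure $\nu=q_0\delta_0+\sum_{j=1}^Jq_j\delta_{b_j}\in\mathcal N_1$ with $0\in\Omega_\nu$, where $q_0\ge0$ and $q_j,b_j>0$ for $j\ge1$. For $0<\vartheta<1$, put
\[
\Psi(\zeta)=\varphi_\nu\bigl(\vartheta\tanh^2(\pi\zeta/4)\bigr),\qquad
\gamma=\frac\pi4\sqrt{\vartheta R(\nu)}.
\]
The function $\Psi$ is even and holomorphic near the strip $|\Im\zeta|\le1$. It maps that strip into the compact set $\mathcal C=\varphi_\nu(\vartheta\overline\D)\subset\Omega_\nu$. For real $\zeta\ge0$,
\begin{equation}\label{eq:Psi}
0\le\Psi(\zeta)\le C\min\{1,\zeta^2\},\qquad\bigl|\sqrt{\Psi(\zeta)}-\gamma\zeta\bigr|\le C\zeta^2.
\end{equation}

Let $\mu_0,\mu_1$ be probability measures on $[0,\infty)$ with finite second moments and with $\widehat\mu_0=\widehat\mu_1$ on $[0,\omega]$, where $\omega>0$. Their second moments are then equal. Choose $L=L_r$ with
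\begin{equation}\label{eq:L}
\liminf\omega L/\log r>1.
\end{equation}
Under hypothesis $k\in\{0,1\}$, form a vector $a\in[0,\infty)^r$ from the following entries.
\begin{enumerate}
\item For each $j\ge1$, take $\lfloor q_jM/b_j\rfloor$ entries equal to $b_j$.
\item Take $r'=r-1-\sum_{j\ge1}\lfloor q_jM/b_j\rfloor$ entries $\Psi(y_i/L)$, with independent $y_i\sim\mu_k$.
\item Take one deterministic entry, the same under both hypotheses, that gives $S=\frac Mn\sum_ia_i$ mean one under hypothesis $0$.
\end{enumerate}
In each application we check that $r'$ and the last entry are positive. The prior $\Pi_k$ is the law of $U\diag(a)U^*/\sum_ia_i$, with $U$ Haar distributed.

\begin{lemma}[Indistinguishability]\label{lem:hybrid}
Assume either that $q_0=0$, or that $r'\sim r$, $L=\gamma\sqrt{r/M}$, and $\mu_0,\mu_1$ are supported on a common lattice and have second moment $q_0$. Then $\E|S-1|=O(\sqrt rM/n)$ under both hypotheses, and
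\[
\norm{\E_{\Pi_0}\rho^{\otimes n}-\E_{\Pi_1}\rho^{\otimes n}}_1\to0.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:strip} and \eqref{eq:L}, the two means of $\Psi(y_i/L)$ differ by $o(1/r)$. These entries are bounded and independent, which gives the claim about $S$.

Put $M'=(1+r^{-1/4})M$. Change the laws of $y_1,\dots,y_{r'}$ from $\mu_0$ to $\mu_1$ one at a time. At step $i$, let $a'$ be the vector of the other $r-1$ entries. If $q_0=0$, call every $a'$ typical. Otherwise call $a'$ typical if the number of variables at each of the first $r$ lattice points is within $r^{2/3}$ of its mean. By Hoeffding's inequality, this fails with probability at most $2re^{-2r^{1/3}}$.

We claim that
\begin{equation}\label{eq:uniform}
\norm{\mathcal G_{M'}(a',t)}_1\le C
\end{equation}
for all large $r$, all steps, all typical $a'$, and all $t\in\mathcal C$. Otherwise choose a subsequence on which the norm tends to infinity, $t\to t_\infty\in\mathcal C$, and $i/r'\to\alpha$. The deterministic groups have limiting weights $q_j$ at $b_j$. If $q_0=0$, this already contradicts Proposition~\ref{prop:continuation}.

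If $q_0>0$, each lattice point $y>0$ supplies a further group, with value $\Psi(y/L)\to0$. By \eqref{eq:Psi}, its limiting weight is $y^2(\alpha\mu_1+(1-\alpha)\mu_0)(\{y\})$. These weights sum to $q_0$. Finitely many of the positive ones preserve the strict inequality $s_\nu(t_\infty)>1$, and we again contradict Proposition~\ref{prop:continuation}.

For typical $a'$ and any contraction $H$, apply Lemma~\ref{lem:strip} to
\[
y\longmapsto\tr\bigl(H\,\mathcal G_{M'}(a',\Psi(y/L))\bigr).
\]
By \eqref{eq:uniform} and \eqref{eq:L}, the step changes the conditional average by $O(r^{-1-\eta})$ in trace norm, for some $\eta>0$. For other $a'$ the change is at most two. Summing over the steps gives $\norm{\E_0\mathcal G_{M'}(a)-\E_1\mathcal G_{M'}(a)}_1\to0$.

Given $a$, the number of copies in $\mathcal G_{M'}(a)$ is Poisson with mean $(1+r^{-1/4})nS$. Since $\sqrt rM/n=o(r^{-1/4})$, this number is at least $n$ with probability $1-o(1)$. Apply the channel that keeps the first $n$ copies and outputs a fixed state when there are fewer. Under hypothesis $k$, its output is within $o(1)$ of $\E_{\Pi_k}\rho^{\otimes n}$.
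\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}(ii)]
First suppose that $\mu_0,\mu_1$ are supported on a lattice and have second moment $q_0>0$, that $\nu$ has the form above with $|\nu|<1$, and that the transforms agree on $[0,\omega]$ for some $\omega>\omega_\tau(\nu)$. Here $M=\sqrt n=o(r)$, so $r'\sim r$. Take $L=\gamma\sqrt{r/M}$. Then
\[
\frac{\omega L}{\log r}\to\frac{\omega\sqrt\vartheta}{\omega_\tau(\nu)},
\]
and \eqref{eq:L} holds for $\vartheta$ near one.

Before normalization by $S$, a random entry contributes the point $(L/\gamma)\sqrt{\Psi(y_i/L)}$ to the bulk. By \eqref{eq:Psi}, this converges to $y_i$ and is at most $Cy_i$. Dominated convergence and the law of large numbers show that the bulk tends to $\mu_k$, and that the random entries contribute $q_0\delta_0$ to the limiting background. The deterministic groups contribute $\sum_{j\ge1}q_j\delta_{b_j}$. The last entry is $(1-|\nu|+o(1))M$, which is positive and escapes to infinity. Lemma~\ref{lem:hybrid} proves the assertion in this case.

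By a diagonal argument, it remains to approximate a general pair $(\mu_0,\nu),(\mu_1,\nu)$ by pairs of this form. Since $\mu_0\ne\mu_1$, we have $\nu(\{0\})>0$, and $\omega_\tau(\nu)$ is finite. Contract both bulk measures by a factor just below one. Their second moment becomes strictly smaller than $\nu(\{0\})$, and their transforms agree on $[0,\omega]$ for some $\omega>\omega_\tau(\nu)$.

Symmetrize the two measures and convolve them with the probability density proportional to $(\sin(y/\delta)/y)^4$. For small $\delta$, both properties persist. The resulting densities $g_k$ have compactly supported Fourier transforms. By Poisson summation, for small $h$ the measure $h\sum_{l\in\mathbb Z}g_k(hl)\delta_{hl}$ has the same Fourier transform as $g_k$ on $[-\pi/h,\pi/h]$. It is therefore a probability measure with the same second moment, say $q_0$, and it tends weakly to $g_k(y)\,dy$ as $h\to0$. Fold these measures back to $[0,\infty)$.

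Finally, approximate the positive measure $\nu-q_0\delta_0$ vaguely by finitely supported measures on $(0,\infty)$ of mass less than $1-q_0$. By continuity of $R$, the cutoff eventually stays below $\omega$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:vanishing}]
Take a strictly feasible $\nu$ with $V(\nu)>0$, so $q_0=0$. Take $\mu_0,\mu_1$ from Lemma~\ref{lem:bernstein}(ii), with $\omega=1$ and $L=(1+\eta)\log r$. Then $r'/r\to1-\alpha_2d(\nu)>0$. The first $r-1$ entries contribute $\alpha_1|\nu|+o(1)+O(\varepsilon_0^2)<1$ to $\E_0S$, so the last entry is positive. Lemma~\ref{lem:hybrid} applies.

By \eqref{eq:Psi}, the means of $\sum_i\sqrt{a_i}$ under the two hypotheses differ by at least
\[
r'\Bigl(\frac{2\gamma(\beta-\eta)}L-O(L^{-2})\Bigr).
\]
The standard deviations are $O(\sqrt r)$. Normalization by $S$ changes the fidelity by $O(\sqrt rM/n)=o(\varepsilon_0)$ in probability. The two-prior method and \eqref{eq:goal} give
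\[
\liminf\frac{\Err_{P/r}(n)}{\varepsilon_0}\ge\frac\pi4\,\frac{\beta-\eta}{1+\eta}\,\sqrt\vartheta\,V(\nu).
\]
Let $\eta\downarrow0$, $\vartheta\uparrow1$, and $V(\nu)\to V_*$.
\end{proof}

\subsection{Fixed accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Equivalence is a closed relation because $R$ is continuous. Hence the maximum in \eqref{eq:modulus} is attained. Theorem~\ref{thm:cutoff}(ii) gives the lower bound.

For the upper bound, fix $\eta>0$. For each $t$ in a finite grid of spacing $\eta$ covering the range of $T$, use Theorem~\ref{thm:cutoff}(i) to test $\{T\le t\}$ against $\{T\ge t+2\mathcal E_T+\eta\}$. By compactness, for large $r$ every profile satisfying one of these inequalities lies in the corresponding neighborhood. Let $t_*$ be the least grid point at which the test chooses the first alternative. With probability $1-o(1)$,
\[
t_*-\eta<T(\mu_x)<t_*+2\mathcal E_T+\eta.
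\]
Thus $t_*+\mathcal E_T$ has error at most $\mathcal E_T+\eta$. It remains to prove the properties of $\mathcal E$.

\paragraph{Continuity and range.}
The function $\mathcal E$ is nonincreasing and at most $1/2$. Contracting an optimal pair gives $\mathcal E(\tau')\ge(\tau/\tau')^{1/4}\mathcal E(\tau)$ for $\tau'>\tau$, so $\mathcal E$ is continuous. Theorem~\ref{thm:vanishing}, with $n\log^4r/r^2$ tending to infinity slowly, shows that $\mathcal E(\tau)\to0$ as $\tau\to\infty$.

Let $\varsigma$ be the symmetrization of $\delta_1-(1-\eta^2)\delta_0-\eta^2\delta_{1/\eta}$, where $0<\eta<1$. Its moments of order at most three vanish. Take an even Schwartz function $k$ whose Fourier transform is real and equals one on $[-1,1]$, and put $k_\omega(y)=\omega k(\omega y)$. Taylor's formula gives $\int(1+y^2)|\varsigma*k_\omega|\,dy=O(\omega^2)$ as $\omega\to0$.

Normalize and fold the positive and negative parts of $\varsigma-\varsigma*k_\omega$. Their cosine transforms agree on $[0,\omega]$. Their second moments tend to one, and their means tend to $1$ and $\eta$. After a slight contraction, they form an equivalent pair with background $\delta_0$ for all small $\tau$. Hence $\mathcal E(\tau)\to1/2$ as $\tau\to0$. The contraction inequality then shows that $\mathcal E>0$ everywhere.

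\paragraph{Strict decrease.}
Suppose that $\mathcal E(\tau')=\mathcal E(\tau)$ with $\tau'<\tau$. Take an optimal pair at $\tau$, and let $\omega'<\omega<\infty$ be the cutoffs of its background at $\tau'$ and $\tau$. Let $h$ be a real linear combination of functions $\cos(\xi y)$ with $0\le\xi<\omega-\omega'$. The two measures $(1+\delta h)\mu_k$ have the same cosine transform on $[0,\omega']$, and so the same mass and second moment.

If $\int h\,d\mu_0=\int y^2h\,d\mu_0=0$, these measures form an equivalent pair at $\tau'$ for all small $|\delta|$. Optimality forces $\int yh\,d(\mu_1-\mu_0)=0$. By linear algebra, there are constants $A,B$ such that
\begin{equation}\label{eq:ode}
\int y\cos(\xi y)\,d(\mu_1-\mu_0)=A\widehat\mu_0(\xi)+B\widehat\mu_0''(\xi)
\end{equation}
near $\xi=0$. They are not both zero, since the left side is positive at zero. The identity $|y|=\frac1\pi\int_\R t^{-2}(1-\cos ty)\,dt$ turns the left side into
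\[
-\frac1\pi\int_{|t|\ge\omega}\frac{\widehat\mu_1(t)-\widehat\mu_0(t)}{(t-\xi)^2}\,dt,
\]
which is analytic near zero. By \eqref{eq:ode}, so is $\widehat\mu_0$. The symmetrization of $\mu_0$ then has an exponential moment and is determined by its characteristic function near zero. This gives $\mu_1=\mu_0$, a contradiction.

The formula for $\mathsf S_{P/r}$ follows because the minimax error is nonincreasing in $n$.
\end{proof}

\subsection{Other consequences}

\begin{proof}[Proof of Corollary~\ref{cor:constants}]
By \eqref{eq:dilation}, $\Lambda(\kappa)\le\kappa^{1/4}\sqrt{R_{\rm m}}$. Dilating a fixed measure by $c=\sqrt\kappa$ shows that the two sides are asymptotic as $\kappa\to0$. The same scaling gives
\[
\lim_{\kappa\to\infty}\Lambda(\kappa)=\max_{0\le u\le1}(1-u)\sqrt{uR_{\rm d}}=\sqrt{4R_{\rm d}/27},
\]
with the maximum at $u=1/3$. Substitute these limits in Theorem~\ref{thm:vanishing} and use monotonicity in $n$. The inequalities \eqref{eq:numerics} are proved in Appendix~\ref{app:constants}.
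\end{proof}

Lee and Jo consider a pure target mixed with white noise. At fixed accuracy, its exact constant follows as well.

\begin{corollary}[Low-rank targets with white noise]\label{cor:noise}
Fix $0<p\le1$ and $0<\varepsilon<\sqrt p/2$. Let $\sigma=(1-p)\sigma_0+pI_r/r$, where $\sigma_0$ is a known state on $\C^r$ of rank $k=o(r/\log^2r)$. Then, as $r\to\infty$,
\[
\mathsf S_\sigma(\varepsilon)\sim\mathcal E^{-1}(\varepsilon/\sqrt p)\,\frac{r^2}{\log^4r}.
\]
\end{corollary}

\begin{proof}
The fidelity $\Fid(\rho,\sigma)$ is the nuclear norm of the matrix obtained by stacking $B_1=\sqrt{(1-p)\sigma_0}\sqrt\rho$ on $B_2=\sqrt{p/r}\sqrt\rho$. It is at most $\norm{B_1}_1+\norm{B_2}_1$. Let $Q$ project onto $(\ker B_1)^\perp$. Keeping the two diagonal blocks gives the lower bound
\[
\norm{B_1Q}_1+\norm{B_2(I-Q)}_1\ge\norm{B_1}_1+\norm{B_2}_1-\sqrt{k/r}.
\]
Thus $\Fid(\rho,\sigma)=\sqrt{1-p}\,\Fid(\rho,\sigma_0)+\sqrt p\,\Fid(\rho,I_r/r)+o(1)$. By~\cite[Proposition~3.2]{LJ}, $n'$ copies estimate $\Fid(\rho,\sigma_0)$ with mean-square error at most $10k^2/n'$. Each of the other two fidelities therefore reduces to the other, at a cost of $o(r^2/\log^4r)$ copies and $o(1)$ in error and failure probability. The proof of Theorem~\ref{thm:fixed} gives success probability $1-o(1)$ above the threshold and at most $1/2+o(1)$ below it, so the claim follows.
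\end{proof}

\section{Analytic continuation via determinantal representations}\label{sec:construction}

We now prove Proposition~\ref{prop:continuation}. Since $\mathcal G(Y)$ depends only on the characteristic polynomial, we may replace a diagonal matrix by any matrix with the same eigenvalues. We choose one that spreads the change over all groups of the background, and then bound a second moment by a Gaussian calculation.

\subsection{A perturbation that moves one eigenvalue}

\begin{lemma}[Determinantal representation]\label{lem:realization}
Let $\nu=\sum_{j=1}^Jq_j\delta_{b_j}$ with $q_j>0$, and let $t$ lie in the component of $\Omega_\nu$ containing $b_1$. There is an integer $m$ such that, for all $(b',t')$ near $(b,t)$, some $m\times m$ matrices $T_1,\dots,T_J$ satisfy
\[
\sum_j\frac{T_j^*T_j}{q_j}\preceq I,\qquad
\det\Bigl(I-\sum_j\frac{T_j}{z-b_j'}\Bigr)=\frac{z-t'}{z-b_1'}.
\]
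\end{lemma}

\begin{proof}
Consider formal power series in noncommuting letters $\zeta_1,\dots,\zeta_J$. Let $\norm g_2$ be the $\ell^2$ norm of the coefficients of $g$, and let $g_k$ be its homogeneous part of degree $k$. Since $\norm{g_kh_l}_2=\norm{g_k}_2\norm{h_l}_2$, the series with $\sum_k\norm{g_k}_2<\infty$ form a unital Banach algebra $\mathcal B$. Put $X_j=\zeta_j/\sqrt{q_j}$, and define
\[
e_{jl}(b)=X_j-X_l-(b_j-b_l)X_jX_l,\qquad f_u=1-(u-b_1)X_1.
\]
Under the substitution $X_j=1/(z-b_j)$, each $e_{jl}(b)$ vanishes and $f_u$ becomes $(z-u)/(z-b_1)$. Let $\mathcal I$ be the closed two-sided ideal generated by the $e_{jl}(b)$. Its elements have no constant term.

\paragraph{Invertibility in the quotient.}
The algebra $\mathcal B/\mathcal I$ is commutative. Indeed, $e_{jl}+e_{lj}$ is a nonzero multiple of $[X_j,X_l]$ if $b_j\ne b_l$, and $e_{jl}=X_j-X_l$ otherwise.

Let a character of the quotient send $X_j$ to $\xi_j$. It has norm one, so its restriction to linear forms gives $\sum_jq_j|\xi_j|^2\le1$. The relations imply either that all $\xi_j$ vanish or that $\xi_j=1/(z-b_j)$ for a common $z$. In the second case $s_\nu(z)\le1$, so $z\notin\Omega_\nu$. Hence no character annihilates $f_u$ when $u\in\Omega_\nu$. By Gelfand's theorem, $f_u$ is then invertible in $\mathcal B/\mathcal I$.

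\paragraph{An invertible polynomial lift.}
Join $b_1$ to $t$ by a path in $\Omega_\nu$, and note that $f_{b_1}=1$. A fine subdivision of the path writes $f_t$ in the quotient as a product of factors $f_{u_{i-1}}^{-1}f_{u_i}$, each at distance less than one from the identity. Each factor has a lift at distance less than one from the identity of $\mathcal B$, and such a lift is invertible. Thus $f_t+\mathcal I$ contains an invertible element.

The invertible elements form an open set. Finite sums of terms $g\,e_{jl}(b)\,h$, with $g,h$ polynomials, are dense in $\mathcal I$. So some polynomial of the form
\[
1-(t-b_1)X_1+\sum g\,e_{jl}(b)\,h
\]
is invertible in $\mathcal B$. Replace $(b,t)$ by a nearby $(b',t')$ in this expression, keeping each $g$ and $h$, and call the result $p$. It is still invertible, has constant term one, and has degree at most a fixed $d\ge1$. At $X_j=1/(z-b_j')$ it equals $(z-t')/(z-b_1')$.

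\paragraph{The matrices.}
Define $L_j$ by the decomposition $g=g(0)+\sum_jX_jL_jg$, where $g(0)$ is the constant term. Then
\begin{equation}\label{eq:shift}
\sum_jq_j^{-1}\norm{L_jg}_2^2\le\norm g_2^2.
\end{equation}
Let $\mathcal V$ be the space of polynomials of degree less than $d$, with the Hilbert norm $v\mapsto\norm{vp^{-1}}_2$. Put $m=\dim\mathcal V$, and define operators on $\mathcal V$ by
\[
T_jv=L_j\bigl(v-v(0)p\bigr).
\]
We have $vp^{-1}=v(0)+(v-v(0)p)p^{-1}$, and $v-v(0)p$ has no constant term. Therefore $L_j(vp^{-1})=(T_jv)p^{-1}$. Now \eqref{eq:shift} gives $\sum_jq_j^{-1}T_j^*T_j\preceq I$.

For scalars $\xi_j$, the operator $N=\sum_j\xi_jL_j$ is nilpotent on $\mathcal V$. The constant term of $(I-N)^{-1}v$ is the value $v(\xi)$ at $X_j=\xi_j$. The operator $I-\sum_j\xi_jT_j$ is the sum of $I-N$ and the rank-one map $v\mapsto v(0)Np$. Its determinant is consequently $1+(Np)(\xi)=p(\xi)$. Take $\xi_j=1/(z-b_j')$.
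\end{proof}

\subsection{Comparison with Gaussian matrices}

\begin{lemma}[Corners of Haar unitaries]\label{lem:corner}
Let $V$ be an $m\times m$ corner of a Haar unitary of size $N>m$. Let $Z$ be an $m\times m$ matrix of independent centered circular Gaussians of variance $1/(N-m)$. The maps
\[
\Phi_V(Y)=\E\,V^{\otimes k}Y(V^*)^{\otimes k},\qquad\Phi_Z(Y)=\E\,Z^{\otimes k}Y(Z^*)^{\otimes k}
\]
satisfy $0\preceq\Phi_V\preceq\Phi_Z$ as operators for the Hilbert--Schmidt inner product.
\end{lemma}

\begin{proof}
Both laws are invariant under left and right multiplication by $U(m)$. Each map is therefore unchanged by composition on either side with the $U(m)$ twirl, which is an orthogonal projection. By Schur--Weyl duality, the range of this projection is an orthogonal sum over partitions $\lambda\vdash k$ with at most $m$ rows. The $\lambda$ summand consists of the operators that act only on the symmetric-group factor of that block. On it, $\Phi_V$ is the scalar $\E s_\lambda(VV^*)/s_\lambda(1^m)$, and likewise for $Z$.

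Schur orthogonality and the Wishart identity~\cite[Section~5.4]{LJ} give
\[
\E s_\lambda(VV^*)=\frac{s_\lambda(1^m)^2}{s_\lambda(1^N)},\qquad
\E s_\lambda(ZZ^*)=\frac{k!}{f^\lambda}\,\frac{s_\lambda(1^m)^2}{(N-m)^k},
\]
where $f^\lambda$ is the dimension of the symmetric-group representation. Finally,
\[
s_\lambda(1^N)=\frac{f^\lambda}{k!}\prod_{(i,j)\in\lambda}(N+j-i)\ge\frac{f^\lambda}{k!}(N-m)^k.\qedhere
\]
\end{proof}

\subsection{The second moment}

\begin{proof}[Proof of Proposition~\ref{prop:continuation}]
The set $\Omega_\nu$ is bounded, and $s_\nu$ is subharmonic away from the atoms. By the maximum principle, every component contains an atom. Label the atoms so that $t$ and $b_1$ lie in the same component. A path between them is compact, so they also lie in one component of $\Omega_{\theta^2\nu}$ for some $0<\theta<1$.

Apply Lemma~\ref{lem:realization} to $\theta^2\nu$, with $b_j'=b_{j,r}$ and $t'=t_r$. From now on fix a large $r$, and write $M,N_j,b_j,t,a$ for the quantities indexed by $r$. Since $N_j\to\infty$, the numbers $Q_j=(N_j-m)b_j/M$ are eventually at least $\theta q_j$. Hence
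\begin{equation}\label{eq:contraction}
\sum_jT_j^*T_j/Q_j\preceq\theta I.
\end{equation}

Let $A=\diag(a,b_1)$. The bound below does not involve the entries outside the groups, so by continuity we may assume $A\succ0$. Select $m$ coordinates in each group. Let $\Delta$ have block $T_j$ in position $(j,l)$ on these coordinates, for all $j,l$, and let it vanish elsewhere. Sylvester's determinant identity gives
\[
\det(z-A-\Delta)=\det(z-A)\det\Bigl(I-\sum_j\frac{T_j}{z-b_j}\Bigr)=\det(z-A)\,\frac{z-t}{z-b_1}.
\]
Thus $A+\Delta$ has eigenvalues $(a,t)$.

Let $U$ act by independent Haar unitaries on the groups and by the identity elsewhere. It commutes with $A$. Put $\mathsf W=\E\,\mathcal P(M(A+U\Delta U^*))$. Averaging $\mathsf W$ over all of $U(r)$ gives $\mathcal G_M(a,t)$. The operator $\mathcal P(MA)$ is a faithful state, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:second}
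\norm{\mathcal G_M(a,t)}_1^2\le\norm{\mathsf W}_1^2\le\tr\bigl(\mathsf W^*\mathcal P(MA)^{-1}\mathsf W\bigr)
=\E\exp\langle\Xi,U\Xi U^*\rangle,
\end{equation}
where $\Xi=\sqrt M\,A^{-1/2}\Delta$. The equality uses Haar invariance and the identity
\[
\tr\bigl(\mathcal P(Y+H)^*\,\mathcal P(Y)^{-1}\,\mathcal P(Y+H')\bigr)=\exp\tr(H^*Y^{-1}H')\qquad(Y\succ0),
\]
which follows by summing the exponential series.

Only the selected corners $V_j$ of the Haar unitaries enter \eqref{eq:second}. With $V=\bigoplus_jV_j$, the $k$th moment of the exponent is
\[
\bigl\langle\Xi^{\otimes k},\E\,V^{\otimes k}\,\Xi^{\otimes k}(V^*)^{\otimes k}\bigr\rangle.
\]
Decompose $\Xi^{\otimes k}$ into blocks indexed by a pair of sequences in $\{1,\dots,J\}^k$. The averaging map preserves each block. By phase invariance, it vanishes on a block unless every label occurs equally often in the two sequences. In that case, after reordering tensor factors, it is a tensor product of the maps $\Phi_{V_j}$. By Lemma~\ref{lem:corner}, the moment is nonnegative and can only increase when each $V_j$ is replaced by an independent Gaussian matrix $Z_j$ of variance $1/(N_j-m)$.

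After this replacement, the exponent is $\langle\mathsf Y,\mathsf X\rangle$, where
\[
\mathsf X=\sum_j\frac M{b_j}T_j^*Z_jT_j,\qquad\mathsf Y=\sum_lZ_l.
\]
These are jointly circular Gaussian vectors in $\C^{m\times m}$. Their cross-covariance is the map
\[
\mathcal T(H)=\E\bigl[\mathsf X\,\langle\mathsf Y,H\rangle\bigr]=\sum_jT_j^*HT_j/Q_j.
\]
It is completely positive, and $\mathcal T(I)\preceq\theta I$ by \eqref{eq:contraction}. Its $m^2$ eigenvalues therefore have modulus at most $\theta$. Wick's formula gives
\[
\E\langle\mathsf Y,\mathsf X\rangle^k=\sum_{\pi\in S_k}\ \prod_{c\in\operatorname{Cycles}(\pi)}\tr\mathcal T^{|c|}
\le\theta^k\,m^2(m^2+1)\cdots(m^2+k-1).
\]
Dividing by $k!$ and summing, we conclude that $\norm{\mathcal G_M(a,t)}_1^2\le(1-\theta)^{-m^2}$. Neither $\theta$ nor $m$ depends on $r$.
\end{proof}

\section{Discussion}

The same planar domain controls both bounds. Outside $\Omega_\nu$, the variance series of a polynomial statistic converges geometrically. Inside it, the experiment stays bounded as an analytic function of one eigenvalue. The conformal radius converts this common boundary into the cutoff \eqref{eq:cutoff}.

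We have not evaluated $R_{\rm m}$ or $R_{\rm d}$ in closed form. The bounds \eqref{eq:numerics} determine $c_4$ within $9\%$ and $c_2$ within $6\%$. The strict inequality $R_{\rm m}>1$ shows that moving some of the trace to eigenvalues of order $n^{-1/2}$ hides the bulk better than keeping all eigenvalues small.

For general references, fidelity is no longer a function of the spectrum of the unknown state. We do not know whether the maximally mixed reference has the largest leading constant among references of its rank. If it does, the constants found here are also those of the worst case over rank-$r$ references in~\cite{LJ}.

Finally, our use of compactness gives no rate of convergence. The width of the threshold, and the dimension at which the constants become accurate, remain open.

\section*{AI usage disclosure}

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

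\appendix

\section{Proofs of the approximation lemmas}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:bernstein}]
Let $k$ be a real even Schwartz function of integral one with Fourier transform supported in $[-1/2,1/2]$. Put $B_0=|\cdot|*k$, which is entire of type at most $1/2$. The difference
\[
B_0(y)-|y|=2\int_{|y|}^\infty(t-|y|)k(t)\,dt
\]
decreases rapidly. Put $j_\delta(y)=(\sin(\delta y)/(\delta y))^4$.

For (i), take a real even $B_*$ that nearly attains \eqref{eq:bernstein}, and let $B=B_0+j_\delta(B_*-B_0)$. Then
\[
B-|y|=(1-j_\delta)(B_0-|y|)+j_\delta(B_*-|y|).
\]
The first term tends to zero uniformly as $\delta\to0$, and both terms are $O_\delta(y^{-4})$. The type of $B$ is at most $1+4\delta$. Replace $B(y)$ by $(1+4\delta)B(y/(1+4\delta))$ and take $\delta$ small. The growth bound for a test function follows from the Phragm\'en--Lindel\"of theorem.

For (ii), the function $|y|-B_0$ has distance at least $\beta$ from the subspace of $C_0(\R)$ formed by entire functions of type at most one. The Hahn--Banach theorem gives a real measure $\varsigma$ of total variation at most one that annihilates this subspace and satisfies $\int(|y|-B_0)\,d\varsigma\ge\beta$. Its Fourier transform vanishes on $[-1,1]$.

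The measure $\varsigma'=j_\delta\varsigma$ has a finite second absolute moment, and its transform vanishes on $[-1+4\delta,1-4\delta]$. For small $\delta$ we have $k*\varsigma'=0$, so $\int B_0\,d\varsigma'=0$. Dominated convergence gives $\int|y|\,d\varsigma'\ge\beta-o(1)$ as $\delta\to0$. The positive and negative parts of $\varsigma'$ have equal mass, at most $1/2$. Normalize them and take their images under $y\mapsto(1-4\delta)|y|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strip}]
Let $\varsigma$ be the symmetrization of $\mu_1-\mu_0$. Choose a smooth function $g$ that vanishes on $(-\infty,(\omega+\omega')/2]$ and equals one on $[\omega,\infty)$. Let $k_\pm$ have Fourier transform $g(\pm\xi)e^{\mp L\xi}$, for the kernel $e^{-i\xi y}$. The $L^2$ norms of this transform and of its derivative are $O(e^{-\omega'L})$. Hence $\norm{k_\pm}_{L^1}=O(e^{-\omega'L})$.

Put $F_\delta(y)=F(y)e^{-\delta y^2}$. Shifting the contour shows that the Fourier transform of
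\[
F_\delta-k_+*F_\delta(\cdot-iL)-k_-*F_\delta(\cdot+iL)
\]
is supported in $[-\omega,\omega]$. This function is therefore annihilated by $\varsigma$, and $|\int F_\delta\,d\varsigma|\le Ce^{\delta L^2-\omega'L}$. Let $\delta\downarrow0$.
\end{proof}

\section{Bounds on the conformal radii}\label{app:constants}

We prove \eqref{eq:numerics}.

\paragraph{The dimension constraint.}
For $\nu=\frac13\delta_{1/3}$ we have $d(\nu)=1$. The domain is the disk of radius $3^{-1/2}$ about $1/3$, whose conformal radius at zero is $2/(3\sqrt3)$. Conversely, if $d(\nu)\le1$, then \eqref{eq:parabola} gives $\Omega_\nu\subset\{|\Im\sqrt z|<1/2\}$. By \eqref{eq:chi}, the latter domain has conformal radius $4/\pi^2$.

\paragraph{The mass constraint: lower bound.}
Take $\nu=(1-q)\delta_0+q\delta_{1/2}$. Choose $h$ holomorphic near $\overline\D$, real at zero, with $2\Re h(z)=|z-\frac12|^{-2}-\frac76$ on $|z|=1$. The mean of $|z-\frac12|^{-2}$ on the circle is $4/3$, so $h(0)=1/12$. On the circle,
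\[
s_\nu\bigl(z(1+qh(z))\bigr)=1+q/6+O(q^2).
\]
The components of $\Omega_\nu$ are simply connected. For small $q>0$, the map $z\mapsto z(1+qh(z))$ therefore sends $\D$ into $D_\nu$. The Schwarz lemma gives $R(\nu)\ge1+q/12$. Moving the atom at zero slightly and using continuity of $R$ proves $R_{\rm m}>1$.

\paragraph{The mass constraint: upper bound.}
Let $\nu$ be finitely supported, with $|\nu|\le1$ and $R=R(\nu)>0$. Put $R_*=2\sqrt2/e$. On the closed upper half-plane minus the origin, define
\[
U(z)=\begin{cases}
\Im\bigl(z+\int(z-a)^{-1}\nu(da)\bigr)=(1-s_\nu(z))\Im z,&z\notin\Omega_\nu,\\
\sqrt2\,\log|\varphi_\nu^{-1}(z)|,&z\in D_\nu,\\
0,&z\in\Omega_\nu\setminus D_\nu.
\end{cases}
\]
This function is continuous, has locally finite Dirichlet energy, and is harmonic where it is nonzero. On the real axis, $U\le0$, and $\partial_yU=0$ wherever $U\ne0$.

Let $U_*(z)=\Im\int_{\sqrt2}^z\zeta^{-1}\sqrt{\zeta^2-2}\,d\zeta$, with the root asymptotic to $\zeta$. It is harmonic in the upper half-plane and symmetric about the imaginary axis. On the real axis, $\partial_yU_*=0$ for $|z|<\sqrt2$, while $U_*=0$ and $\partial_yU_*\ge0$ for $|z|\ge\sqrt2$. Direct integration and expansion give
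\[
U_*=\sqrt2\log\frac{|z|}{R_*}+O(|z|^2)\quad(z\to0),\qquad
U_*=\Im\Bigl(z+\frac1z\Bigr)+O(|z|^{-3})\quad(z\to\infty).
\]

Consider the upper half of an annulus about zero, and let $\Gamma$ consist of its two circular arcs. Green's formula expresses the energy of $U$ there as $\int_\Gamma U\partial_nU$; apply it on $\{|U|>\delta\}$ and let $\delta\downarrow0$. The energy of $U_*$ is likewise $\int_\Gamma U_*\partial_nU_*$. The signs on the real axis give $\int\nabla U\cdot\nabla U_*\ge\int_\Gamma U\partial_nU_*$. Hence
\[
0\le\int|\nabla(U-U_*)|^2\le\int_\Gamma\bigl(U\,\partial_n(U-U_*)-(U-U_*)\,\partial_nU_*\bigr).
\]
As the outer radius tends to infinity, its arc contributes $-\pi(1-|\nu|)\le0$. As the inner radius tends to zero, its arc contributes $2\pi\log(R_*/R)$. It follows that $R\le R_*$.

\end{document}
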